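# A Superpolynomial Lower Bound for Deterministic Methods for Solving Bi-Lipschitz Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of function values needed to solve $n$ nonlinear equations in $n$ unknowns when the Jacobian and its inverse are bounded on the whole space and no Lipschitz constant for the Jacobian is prescribed. For every deterministic method and every $N\ge2$, there is a smooth system of dimension $O(\log^8N)$, with condition number $O(\log^5N)$ and constant Jacobian determinant, on which $N$ evaluations do not reduce the residual at all. This holds even when each evaluation returns all derivatives. If the determinant is constant, a randomized method halves the residual, with high probability, using a number of function values polynomial in the dimension and the condition number. For constant determinant and condition number at most $n$, the deterministic cost is at least $\exp(cn^{1/8})$ and the randomized cost is $O(n^5\log^2n)$. The main tool is a deterministic online form of the Johnson–Lindenstrauss lemma with polylogarithmic dimension and distortion.

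**Key Words.** nonlinear equations, global convergence, lower bounds, randomization, online embedding.

**AMS(MOS) subject classification.** 65H10, 65Y20, 68Q17

## 1. Introduction.

Our subject is the system

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^n$ is of class $C^1$ and

$$\|F'(x)^{-1}\|\le\beta,\qquad \|F'(x)\|\le\kappa/\beta,\qquad x\in R^n.\tag{1.2}$$

We call $\kappa$ the condition number. By Hadamard's theorem, $F$ is a diffeomorphism and (1.1) has exactly one solution. The norm $\|F\|$ has no other local minimizer.

Li and Liu [12] solve (1.1) by correcting one column of an approximate Jacobian per iteration and adding a secant update, at a cost of two function values. Their convergence theorems are local. Far from the solution, their algorithms call on a global strategy whose cost is not estimated. We ask how many function values such a strategy needs under the favorable hypothesis (1.2).

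If $F'$ has Lipschitz constant $L$, Nesterov [15] shows that $O(1+\beta^2L\|F(x_0)\|)$ Jacobians suffice to reach the region of quadratic convergence. Yudin and Gasnikov [18] prove a matching lower bound for Gauss–Newton-type methods, using one equation in many unknowns. Under (1.2), however, the cost can be made independent of $L$: searching a net of $(1+4\kappa)^n$ points halves the residual. The question is whether polynomially many points suffice.

Hirsch, Papadimitriou and Vavasis [7] obtain exponential lower bounds for fixed point problems, but their systems are not invertible. For linear systems with $\kappa=1$, Dereziński, Epperly and Meyer [4] show that even randomized methods need $n/2$ matrix–vector products if the transpose is unavailable. Such an argument hides the solution in unexplored directions, so it cannot go beyond $n$ evaluations.

We show that no deterministic method can halve the residual with a number of evaluations polynomial in $n$ and $\kappa$ (Theorem 5.1). Our examples have constant Jacobian determinant. For such systems, and more generally when the determinant varies by at most a polynomial factor, a randomized method does achieve a polynomial bound (Theorem 6.1). A comparable gap is known for volumes of convex bodies [5, 6]. Randomization is also known to be necessary for dimension-free rates in nonsmooth nonconvex optimization [10].

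The lower bound rests on an embedding theorem (Theorem 4.2). The lemma of Johnson and Lindenstrauss [9] embeds $N$ points in dimension $O(\log N)$, but its linear map is useless if later points can be chosen in its null space. We need each image to be fixed before the next point is seen, with a guarantee for every sequence. Online embeddings were studied by Indyk, Magen, Sidiropoulos and Zouzias [8]. Newman and Rabinovich [16] show that general metrics can force distortion polynomial in $N$. For Euclidean points we obtain polylogarithmic distortion and dimension, with no dependence on the ratio of the largest distance to the smallest.

Section 2 constructs a partition of unity, and Section 3 analyzes a matrix update. Section 4 combines them into the embedding. Section 5 proves the lower bound, Section 6 treats the randomized method, and Section 7 contains concluding remarks.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\|\cdot\|_1$ for the $l_1$-norm. Also $a_+=\max\{a,0\}$ and $\ell=\lfloor\log_2N\rfloor+1$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Until Theorem 4.2, we assume that $N$ exceeds an absolute constant and that $n\le N$.

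## 2. A sparse partition of unity.

Let $x_1,\dots,x_N\in R^n$. A *cell* is a pair $c=(s,a)$ with $1\le a\le s\le N$. We call $s$ its time and $a$ its anchor.

The next lemma uses the exponential shifts of Miller, Peng, Vladu and Xu [13]. Its dyadic choice of a time is related to the use of binary trees for the interior point problem in differential privacy [3].

**LEMMA 2.1.** *There are numbers $q=\Theta(\ell^2)$ and $P=\Theta(\ell^3)$ with the following property. Let $r>0$, and let $B_1,\dots,B_N$ be symmetric matrices with eigenvalues in $[1/N,1]$ such that*

$$\|B_aB_b^{-1}\|\le2\quad\text{whenever}\quad\|x_a-x_b\|\le2Nr.\tag{2.1}$$

*Let $U_j$ be the open ball of radius $r/P$ about $x_j$. Then there are $C^1$ functions $W_c\ge0$ on $\bigcup_jU_j$ such that, on each $U_j$:*

*(a) $\sum_cW_c=1$, with at most $q$ nonzero terms at each point. If $W_{(s,a)}(x)>0$, then $s\le j$ and $\|B_a(x-x_a)\|<r$.*

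*(b) $\sum_c\|B_j^{-1}\nabla W_c\|\le P/r$, and each $\nabla W_c$ has Lipschitz constant $N^{O(1)}/r^2$.*

*(c) The functions $W_c$ depend on the data only through $(x_a,B_a)$, $a\le j$.*

*(d) If no $a$ satisfies $r/P\le\|x_a-x_j\|\le Nr$, then $\nabla W_c(x_j)=0$ for every $c$.*

*Proof.* Put $\delta=1/(8\ell)$ and $\rho_a(x)=\min\{1,\|B_a(x-x_a)\|/r\}$. If $x,x'$ are within $Nr$ of $x_b$, then

$$|\rho_a(x)-\rho_a(x')|\le2\|B_b(x-x')\|/r\quad\text{for all }a.\tag{2.2}$$

Indeed, either both values equal 1, or $\|x_a-x_b\|\le2Nr$ and (2.1) applies.

We first assign weights to times. Suppose $\|x-x_j\|<\delta r/4$. Put $d_0=1$ and $d_s=\min_{a\le s}\rho_a(x)$. For $0<u<\delta/4$, let

$$I(u)=\{1\le s\le N:\ d_s\le\delta/2+u,\ \ d_{s-1}\ge\delta/2-u\}.$$

This is an interval of integers, and it grows with $u$. It contains the first $s$ with $d_s\le\delta/2$. It lies in $[1,j]$ because $d_j<\delta/4$.

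Let $m(u)$ be the unique element of $I(u)$ divisible by the highest power of 2. That power increases whenever $m(u)$ changes, so $m$ takes at most $\ell$ values. Let $w_s(x)$ be the proportion of $u$ for which $m(u)=s$.

To estimate $w_s$, put $e_s=\max\{d_s-\delta/2,\ \delta/2-d_{s-1}\}$ for $1\le s\le N$, and $e_s=\infty$ otherwise. Let $2^i$ be the highest power of 2 dividing $s$. Then $m(u)=s$ exactly when $I(u)$ contains $s$ and neither of $s\pm2^i$. Hence

$$w_s=\frac4\delta\Big(\min\{\delta/4,\ e_{s-2^i},\ e_{s+2^i}\}-\max\{0,e_s\}\Big)_+.\tag{2.3}$$

Next we assign weights to anchors. For each $s$, choose shifts $\gamma_{s,a}\in[0,4\ell]$, $a\le s$, and form the scores

$$S_{s,a}(x)=\gamma_{s,a}-\rho_a(x)/\delta.$$

We require that at each $x_b$, $b\le s$, at most $q_0=\lceil4e^5\ell\rceil$ scores lie within 5 of the largest.

Independent standard exponential shifts meet these requirements with positive probability. To see this, suppose $s>q_0$. At a fixed $x_b$, condition on the $(q_0+1)$st largest score and on which scores exceed it. By lack of memory, each of the latter independently exceeds it by more than 5 with probability at least $e^{-5}$. The requirement at $x_b$ therefore fails with probability at most $e^{-4\ell}$. Including the upper bound on the shifts, the total failure probability is at most $2Ne^{-4\ell}<1$. Fix admissible shifts by a rule that uses only the first $s$ data.

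Define

$$V_{(s,a)}=w_s\Big(1+S_{s,a}-\max_{b\le s}S_{s,b}\Big)_+ .$$

Then $0\le V_c\le1$ and $\max_cV_c\ge1/\ell$. Suppose $V_{(s,a)}(x)>0$. Some $b\le s$ has $\rho_b(x)<\delta$, so $S_{s,a}(x)>-2$ and

$$\rho_a(x)<(4\ell+2)\delta<1.$$

By (2.2), every score changes by at most 2 between $x$ and $x_b$. Thus $S_{s,a}(x_b)$ is within 5 of the largest score there. It follows that at most $q=\ell q_0$ of the $V_c(x)$ are nonzero. Moreover, (2.2) and (2.3) give

$$|V_c(x)-V_c(x')|\le160\ell\,\|B_j(x-x')\|/r\tag{2.4}$$

on the ball of radius $\delta r/4$ about $x_j$.

It remains to smooth these weights. Let $P$ be a sufficiently large multiple of $\ell^3$. Let $\tilde V_c$ be the convolution of $V_c$ with the probability density proportional to $(1-P\|x\|/r)_+$. On $U_j$ it satisfies (2.4) and differs from $V_c$ by at most $1/(4\ell)$. Its gradient has Lipschitz constant at most $160\ell(n+1)P/r^2$. Set

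$$z_c=\Big(\tilde V_c-\frac1{4\ell}\Big)_+,\qquad W_c=\frac{z_c^2}{\|z\|^2}.$$

Then $z_c>0$ implies $V_c>0$, and $\|z\|\ge1/(2\ell)$. This gives (a) and the second part of (b). Differentiation gives

$$\sum_c\|B_j^{-1}\nabla W_c\|\le\frac{4\sum_cz_c}{\|z\|^2}\cdot\frac{160\ell}r\le\frac{1280\ell^2\sqrt q}r\le\frac Pr .$$

Property (c) holds because $I(u)\subset[1,j]$.

Under the hypothesis of (d), each $\rho_a(x_j)$ equals 1 or is less than $\delta/4$. If $s$ is the first index of the second kind, then $I(u)=\{s\}$ and only the cell $(s,s)$ has positive weight. Each $W_c$ thus has an extremum at $x_j$, which proves (d). ∎

## 3. A damped matrix update.

Fix $0<\eta\le1/8$. For a $k\times n$ matrix $D$ with $\|D\|<1$, put

$$A=I-DD^T,\qquad B=I-D^TD.$$

Let $E$ be obtained from $D$ by replacing each singular value $\sigma$ with $e(\sigma)=\min\{\sigma,\eta(1-\sigma^2)^2\}$. Then

$$E=AE_0B,\qquad\|E_0\|\le\eta.\tag{3.1}$$

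The odd extension of $e$ is 1-Lipschitz, so $D\mapsto E$ is 1-Lipschitz in the Frobenius norm. We measure singular values, listed in decreasing order, by

$$u(\sigma)=\frac1\eta\int_0^\sigma\frac{ds}{(1-s^2)^2}.$$

For $0\le\sigma<1$, this function satisfies

$$\sigma\le\eta u(\sigma),\qquad(1-\sigma^2)^{-1}\le1+4\eta u(\sigma).\tag{3.2}$$

**LEMMA 3.1.** *Let $\|Z\|\le1/8$ and $\bar D=D-E+AZB$. Then $\|\bar D\|<1$, and there are $\nu_i\ge0$ such that*

$$u(\sigma_i(\bar D))\le\big(u(\sigma_i(D))-\tfrac12\big)_++\nu_i,\qquad\sum_i\nu_i\le16\|Z\|_*/\eta .$$

*Proof.* The map $\sigma\mapsto\sigma-e(\sigma)$ preserves order. On the interval $[\sigma-e(\sigma),\sigma]$ we have $1-s^2\le(1+2\eta)(1-\sigma^2)$. Therefore

$$u(\sigma-e(\sigma))\le\big(u(\sigma)-\tfrac12\big)_+ .$$

It remains to compare $D-E$ with $\bar D$.

Write $\hat X=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$, and put $H=\hat D$ and $\Gamma=I-H^2=\mathrm{diag}(A,B)$. If $Y$ is symmetric with $\|Y\|\le1/4$, then $\bar H=H+\Gamma Y\Gamma$ satisfies

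$$I\mp\bar H=(I\mp H)\big(I\mp(I\pm H)Y\Gamma\big).$$

These two matrices are therefore invertible, and $\|(I\mp\bar H)^{-1}\Gamma\|\le4$. Scaling $Y$ continuously to zero shows that $\|\bar H\|<1$. Averaging over the two signs gives

$$\|(I-\bar H^2)^{-1}\Gamma\|\le4.\tag{3.3}$$

Now take $Y=-\hat E_0+\theta\hat Z$, $0\le\theta\le1$. By Rellich's theorem, the eigenvalues $\lambda_i$ and orthonormal eigenvectors $z_i$ of $\bar H$ can be chosen analytic in $\theta$. We have $\lambda_i'=z_i^T\Gamma\hat Z\Gamma z_i$. With $R=(I-\bar H^2)^{-1}\Gamma$, (3.3) yields

$$\sum_i\Big|\frac d{d\theta}u(\lambda_i)\Big|=\frac1\eta\sum_i|z_i^TR\hat ZR^Tz_i|\le\frac{32}\eta\|Z\|_* .$$

Integrate in $\theta$. Sorting two lists does not increase their $l_1$-distance, and each singular value occurs among the eigenvalues with both signs. The result follows. ∎

Repeated updates can drive a few singular values close to 1. The next lemma shows that the others stay very small.

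**LEMMA 3.2.** *Let $U\ge1$ and $0<\epsilon\le1/4$. Suppose $u_i^0=0$, $0\le u_i^t\le U$, and*

$$u_i^{t+1}\le(u_i^t-\tfrac12)_++\nu_i^t,\qquad\nu_i^t\ge0,\qquad\sum_i\nu_i^t\le Q.$$

*Then, for each $t$, at most $(Q/\epsilon)\log_2(16U)$ indices satisfy $u_i^t>2\epsilon$.*

*Proof.* Extend the sequences by zero to negative $t$. Choose a power of two $T\in[4U,8U)$, and put $K_i(\tau)=\nu_i^{t-1}+\dots+\nu_i^{t-\tau}$.

For each of $\tau=1,2,4,\dots,T$, at most $Q/\epsilon$ indices have $K_i(\tau)>\epsilon\tau$. Discard all these indices. For any other $i$, we have $K_i(\tau)\le2\epsilon\tau$ for every $\tau\le T$. Applying the recurrence $T$ times gives

$$u_i^t\le\max\Big\{\max_{1\le\tau\le T}\Big(K_i(\tau)-\frac{\tau-1}2\Big),\ U+K_i(T)-\frac T2\Big\}\le2\epsilon.\qquad∎$$

## 4. The successive embedding method.

We build a map by corrections at rapidly decreasing scales, as do Nash [14] and Assouad [1]. Each correction has two parts. The first separates points at the current scale. The second damps the Jacobian inherited from coarser scales, which keeps the distortion independent of the number of scales.

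With $q$ and $P$ from Lemma 2.1, set

$$Q=80P,\qquad\eta=\frac1{8Q},\qquad\epsilon=\frac1{132\sqrt q},\qquad J=\frac Q\epsilon\log_2(16NQ),\qquad k=\lceil64Jq\rceil .$$

Then $J=\Theta(\ell^5)$ and $k=\Theta(\ell^7)\le N$. Let $M=N^{O(1)}$ be a power of two, to be fixed in Lemma 4.1.

**ALGORITHM 4.1.** *Given $r_0>0$ and $x_1,\dots,x_N$, set $\Phi_0=0\in R^k$. At each level $t\ge0$:*

1. *Set $r=r_t=r_0M^{-t}$ and $D_j=\Phi_t'(x_j)$. Form $A_j,B_j,E_j$ as in Section 3.*
2. *Let $\Pi_j$ be the orthogonal projection onto the left singular vectors of $D_j$ whose singular values exceed $2\epsilon\eta$.*
3. *Form the functions $W_c$ of Lemma 2.1.*
4. *Taking the cells $c=(s,a)$ in lexicographic order, choose unit vectors $v_c\in R^k$, using only the first $s$ points, such that*
$$|v_c^Tv_{c'}|\le\frac1{4q}\ \text{ for earlier }c',\qquad\|\Pi_bv_c\|\le\frac1{4\sqrt q}\ \text{ for }b\le s.\tag{4.1}$$
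5. *Set $\Phi_{t+1}=\Phi_t+g_t$, where*
$$g_t(x)=\sum_{c=(s,a)}W_c(x)\big[\eta rA_av_c-E_a(x-x_a)\big].\tag{4.2}$$

*The image of $x_j$ is $\Phi(x_j)=\sum_{t\ge0}g_t(x_j)$.*

**LEMMA 4.1.** *For a suitable $M$, Algorithm 4.1 is well defined, and $\Phi(x_j)$ depends only on $x_1,\dots,x_j$. At every level and for every $j$:*

*(i) $\|D_j\|<1$, $\|A_j^{-1}\|\le N$, $\|B_j^{-1}\|\le N$, and $\mathrm{rank}\,\Pi_j\le J$.*

*(ii) $\|\Phi_t'(x)-D_j\|\le N^{-10}$ when $\|x-x_j\|\le\sqrt M\,r$.*

*(iii) On $U_j$ we have $\|g_t\|\le2\eta r$ and $\|g_t'\|\le1$, and $g_t'$ has Lipschitz constant $G/r$. Here $G=N^{O(1)}$ is independent of $M$.*

*Proof.* We use induction on $t$. Statements (i) and (ii) are trivial for $t=0$. Assume them at level $t$. Whenever $\|x_a-x_b\|\le3Nr$, they give

$$\|D_a-D_b\|,\ \|A_a-A_b\|,\ \|B_a-B_b\|,\ \|E_a-E_b\|_*\ \le N^{-9}.\tag{4.3}$$

In particular (2.1) holds, so Step 3 is possible.

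For a uniformly random unit vector $v_c$, the mean of each left side in (4.1) is at most half of its right side. A 1-Lipschitz function on the unit sphere of $R^k$ deviates from its mean by more than $\theta$ with probability at most $2e^{-c_0k\theta^2}$, where $c_0>0$ is absolute. There are at most $N^2+N$ conditions, and $k/q^2=\Theta(\ell^3)$. Hence Step 4 is possible.

Where $W_c>0$, (3.1) and Lemma 2.1(a) show that the bracket in (4.2) equals $A_ah_c$ with $\|h_c\|\le2\eta r$. Thus $\|g_t\|\le2\eta r$ and $\|g_t'\|\le\eta+2\eta P\le1$. The rest of (iii) follows from Lemma 2.1(b).

Take $G\ge1$, and choose $M$ with $2G/\sqrt M\le N^{-10}$. On $U_j$, the derivative $\Phi_{t+1}'$ has Lipschitz constant at most $2G/r_t$. Since $\sqrt M\,r_{t+1}=r_t/\sqrt M<r_t/P$, this proves (ii) at level $t+1$.

Differentiating (4.2), we find $\Phi_{t+1}'(x_j)=D_j-E_j+A_jZB_j$, where

$$Z=A_j^{-1}\sum_cW_c(E_j-E_a)B_j^{-1}+\sum_cA_j^{-1}A_ah_c\,(B_j^{-1}\nabla W_c)^T$$

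and all functions are evaluated at $x_j$. Only cells with $W_c(x_j)>0$ contribute, and their anchors lie within $Nr$ of $x_j$. By (4.3), the first term has $\|\cdot\|_*$ at most $N^{-7}$, and the second at most $4\eta P$. Hence $\|Z\|_*\le5\eta P<1/8$, and Lemma 3.1 applies with $\sum_i\nu_i\le Q$.

For fixed $j$, each other point violates the hypothesis of Lemma 2.1(d) at no more than one level. At a level with no violation, the second term of $Z$ vanishes and $\sum_i\nu_i\le1/2$. At such a level, $\max\{u(\sigma_1),1/2\}$ cannot increase. Therefore $u(\sigma_1)\le NQ$ through level $t+1$. Now (3.2) and Lemma 3.2 give (i) at level $t+1$.

The series for $\Phi(x_j)$ converges by (iii). Finally, Lemma 2.1(a),(c) and induction show that the restriction of $g_t$ to $U_j$ depends only on the first $j$ points. ∎

**THEOREM 4.2.** *For every $N\ge2$ there are $m=O(\ell^8)$ and $1\le K=O(\ell^5)$ with the following property. In every dimension $n$ there are rules $y_j=Y_j(x_1,\dots,x_j)\in R^m$ such that, for every sequence $x_1,\dots,x_N$ in the closed unit ball,*

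$$\|x_i-x_j\|\le\|y_i-y_j\|\le K\|x_i-x_j\|,\qquad1\le i,j\le N.$$

*Proof.* We may enlarge $N$ to an absolute constant. If $n>N$, we replace the points by their Gram–Schmidt coordinates in $R^N$. Run Algorithm 4.1 for each $r_0=2^{-b}$, $0\le b<\log_2M$, and concatenate the images. The dimension is $k\log_2M=O(\ell^8)$. Equal points have equal images, so fix $d=x_i-x_j\ne0$.

We first bound the expansion in each run. Let $t$ be the least level with $\|d\|>r_t/\sqrt M$. If $t>0$, then $\|d\|\le\sqrt M\,r_t$, and Lemma 4.1 gives $\|\Phi_t(x_i)-\Phi_t(x_j)\|\le2\|d\|$. This is also true for $t=0$. Next, $\|g_t(x_i)-g_t(x_j)\|\le\|d\|$: use $\|g_t'\|\le1$ if $\|d\|<r_t/P$, and $\|g_t\|\le2\eta r_t$ otherwise. The later levels contribute at most $r_t/M\le\|d\|$. Thus

$$\|\Phi(x_i)-\Phi(x_j)\|\le4\|d\|.\tag{4.4}$$

For the lower bound, choose the run and the level for which $4r\le\|d\|<8r$. Consider the cells with positive weight at $x_i$ or $x_j$. Their anchors, together with $x_i$ and $x_j$, are within $3Nr$ of each other. Let $a$ be the least of these anchors, and write $D,A,B,E,\Pi$ for its matrices. Put

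$$z=\sum_c\big(W_c(x_i)-W_c(x_j)\big)v_c,$$

$$h=\sum_{c=(s,b)}\big[W_c(x_i)(x_i-x_b)-W_c(x_j)(x_j-x_b)\big].$$

Then $\|z\|\le2$ and $\|Bh\|\le4r$. By Lemma 4.1 and (4.3),

$$\Phi(x_i)-\Phi(x_j)=Dd+\eta rAz-Eh+\zeta,\qquad\|\zeta\|\le r/N.\tag{4.5}$$

The two middle terms have norms at most $2\eta r$ and $4\eta r$. So if $\|Dd\|\ge7\eta r$, the norm of (4.5) is at least $\eta r-r/N$.

Suppose instead that $\|Dd\|<7\eta r$. Every anchor $b$ under consideration then satisfies

$$\|B_bd\|\ge\|d\|-\|D_bd\|>2r.$$

By Lemma 2.1(a), no cell has positive weight at both points. Consequently (4.1) gives

$$\|z\|^2\ge\frac2q-\frac4{4q}=\frac1q .$$

Each cell involved has time $s\ge a$, so (4.1) also gives $\|\Pi z\|\le1/(2\sqrt q)$. By the definition of $\Pi$,

$$\|(I-\Pi)D\|\le2\epsilon\eta,\qquad\|(I-\Pi)EB^{-1}\|\le4\epsilon\eta,\qquad\|(I-\Pi)(A-I)z\|\le\epsilon .$$

Applying $I-\Pi$ to (4.5), we obtain

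$$\|\Phi(x_i)-\Phi(x_j)\|\ge\eta r\Big(\frac1{2\sqrt q}-33\epsilon\Big)-\frac rN\ge\frac{\eta r}{8\sqrt q}.$$

In both cases, the concatenated images are at distance at least $\eta\|d\|/(64\sqrt q)$. By (4.4), their distance is at most $4\sqrt{\log_2M}\,\|d\|$. The ratio of these bounds is $O(\ell^{9/2})$, and rescaling completes the proof. ∎

## 5. A lower bound for deterministic methods.

A *deterministic method* starts at a given $x_0$ and chooses each later point as an arbitrary function of the values and derivatives of $F$ at the earlier points. It may know $\beta$, $\kappa$ and the determinant. Points used for finite differences or line searches count as evaluation points, as does the final answer.

**THEOREM 5.1.** *There is an absolute constant $C$ such that the following holds for $N\ge2$ and $n\ge C\ell^8$. For every deterministic method there is a $C^\infty$ map $F:R^n\to R^n$, with constant Jacobian determinant, which satisfies (1.2) with $\beta=1$ and $\kappa=C\ell^5$, and for which the first $N$ evaluation points satisfy*

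$$\|F(x_j)\|\ge\|F(x_0)\|>0,\qquad j=0,\dots,N-1.$$

*Proof.* We first specify the answers given to the method, and then construct a map consistent with them. By translation, let $x_0=0$.

When $x_j$ is requested, write $x_j=\|x_j\|\xi_j$ with $\|\xi_j\|=1$, taking a fixed unit vector if $x_j=0$. Apply Theorem 4.2 to the $\xi_j$. Translate the images $\phi_j$ so that $\phi_0=0$. Then $\|\phi_j\|\le2K$. Put

$$y_j=\|x_j\|\,(\phi_j,\,4K)\in R^{m+1}.$$

We claim that

$$\tfrac12\|x_i-x_j\|\le\|y_i-y_j\|\le6K\|x_i-x_j\|.\tag{5.1}$$

Suppose $\|x_i\|\ge\|x_j\|$, and put $s_1=\|x_i\|-\|x_j\|$ and $s_2=\|x_j\|\,\|\xi_i-\xi_j\|$. Then

$$\max\{s_1,s_2\}\le\|x_i-x_j\|\le s_1+s_2,$$

$$y_i-y_j=s_1(\phi_i,4K)+\|x_j\|(\phi_i-\phi_j,0).$$

This gives the upper bound. It also gives $4Ks_1\le\|y_i-y_j\|$ and $s_2\le\|y_i-y_j\|+2Ks_1$, which imply the lower bound.

Let $p=\lfloor n/2\rfloor\ge m+1$, and regard $y_j$ as a vector in $R^p$ by adding leading zeros. Let $e_n$ be the last coordinate vector. We answer

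$$F(x_j)=(0,y_j)+e_n,\qquad F'(x_j)=\mathrm{diag}(I_{n-p},KI_p),\tag{5.2}$$

with all higher derivatives zero. These answers use only $x_0,\dots,x_j$, and

$$\|F(x_j)\|\ge1+4K\|x_j\|\ge1=\|F(x_0)\|.$$

After all $N$ points are known, choose a rotation $R$ such that the vectors $Rx_j=(a_j,b_j)\in R^{n-p}\times R^p$ satisfy

$$\|a_i-a_j\|\ge\tfrac12\|x_i-x_j\|.$$

Such a rotation exists as in [9]: a random rotation fails for a given pair with probability exponentially small in $n$.

We now use two shears, a device due to Klee [11]. By (5.1), the assignments

$$f(a_j)=y_j/K-b_j,\qquad g(y_j)=a_j$$

have Lipschitz constants at most 14 and 2. By Kirszbraun's theorem, they extend to the whole spaces with the same constants. Precompose each extension with a 2-Lipschitz map that collapses small disjoint balls about the data points to their centers, and then mollify at a smaller radius. We obtain smooth interpolants $f$ and $g$, constant near each data point, with Lipschitz constants at most 28 and 4. Define

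$$F_1(x)=(a-g(y),\,y)+e_n,\qquad\text{where }(a,b)=Rx,\quad y=K(b+f(a)).$$

This map has the values (5.2) and determinant $K^p$. Moreover $\|F_1'\|=O(K)$ and $\|(F_1')^{-1}\|=O(1)$. Near each $x_j$ it is affine, with Jacobian $\mathrm{diag}(I,KI)R$.

To remove the factor $R$, write $R^{-1}=e^S$ with $S$ skew-symmetric and $\|S\|\le\pi$. Let $\chi$ be smooth, equal to 1 near 0 and to 0 on $[1,\infty)$, with $|\chi'|\le2$. In disjoint balls of radius $\rho$ about the distinct $x_j$, set

$$T(x)=x_j+\exp\big(\chi(\|x-x_j\|/\rho)S\big)(x-x_j),$$

and let $T$ be the identity elsewhere. In each ball $T$ rotates the concentric spheres, so it has determinant 1. Both $T$ and $T^{-1}$ have Lipschitz constant at most $1+2\pi$.

The map $F=F_1\circ T$ agrees with every answer, so the method applied to $F$ generates exactly $x_0,\dots,x_{N-1}$. It satisfies (1.2) with an absolute constant $\beta$ and with $\kappa=O(K)$. Multiplying all answers, and $F$, by this $\beta$ gives the stated normalization. ∎

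The map just constructed has bounded second derivatives. It therefore satisfies the columnwise Lipschitz condition of [12], with constants that the theorem does not control.

## 6. A randomized method.

Replacing $F$ by $\beta F$, assume that (1.2) holds with $\beta=1$. Suppose that we know $\kappa$ and a number $\Delta\le\kappa^n$ such that

$$|\det F'(x)|\le\Delta\,|\det F'(x')|,\qquad x,x'\in R^n.\tag{6.1}$$

We use a Metropolis walk. Its analysis relies on the known fact that Poincaré inequalities survive Lipschitz changes of variables and bounded changes of density (see Vempala and Wibisono [17] for its use in sampling). Below, each $\xi$ is a fresh random vector whose entries are independent with density $\cos^2(\pi s/2)$ on $[-1,1]$.

**ALGORITHM 6.1.** *Given $z$ with $F(z)\ne0$, and $0<\omega<1$:*

1. *Set*
$$\lambda=4\Big(n+\ln\frac{2\Delta}\omega\Big),\qquad\sigma=\frac{\|F(z)\|_1}\lambda,\qquad h=\frac\sigma{n\kappa},$$
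$$T=\big\lceil900\,\Delta n^2\kappa^2\big(n\ln(2n\kappa)+2\lambda\big)\big\rceil .$$
2. *Set $x=z+h\xi$.*
3. *Repeat $T$ times: draw $x'=x+h\xi$, and replace $x$ by $x'$ with probability*
$$\tfrac12\min\big\{1,\ \exp\big((\|F(x)\|_1-\|F(x')\|_1)/\sigma\big)\big\}.$$
4. *Return $x$.*

**THEOREM 6.1.** *Assume (1.2) with $\beta=1$, and (6.1). With probability at least $1-\omega$, Algorithm 6.1 returns a point with $\|F(x)\|_1\le\|F(z)\|_1/2$.*

*Consequently, let $0<\varepsilon,p<1$ and $S=\lceil\log_2(\sqrt n/\varepsilon)\rceil$. A point with $\|F(x)\|\le\varepsilon\|F(x_0)\|$ is found with probability at least $1-p$ using*

$$O\Big(\Delta\kappa^2n^2S\big(n\ln(2n\kappa)+\ln(S/p)\big)\Big)$$

*function values and no derivatives.*

*Proof.* The walk is reversible for the probability measure $\mu$ with density proportional to $\exp(-\|F(x)\|_1/\sigma)$. Let $\nu$ have density $(2\sigma)^{-n}\exp(-\|y\|_1/\sigma)$. This product measure satisfies

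$$\mathrm{Var}_\nu f\le4\sigma^2\int\|\nabla f\|^2d\nu$$

for bounded Lipschitz $f$ (see [2]). By (6.1), the density of the image of $\mu$ under $F$, relative to $\nu$, varies by a factor of at most $\Delta$. Since $F^{-1}$ is 1-Lipschitz,

$$\mathrm{Var}_\mu f\le4\sigma^2\Delta\int\|\nabla f\|^2d\mu.\tag{6.2}$$

Markov's inequality, applied to $\exp(\|y\|_1/2\sigma)$, also gives

$$\mu\{\|F(x)\|_1>\lambda\sigma/2\}\le\Delta2^ne^{-\lambda/4}\le\omega/2.\tag{6.3}$$

For bounded measurable $f$, put

$$\bar f(x)=\mathbb Ef(x+h\xi),\qquad V(x)=\mathbb E\big(f(x+h\xi)-f(x)\big)^2 .$$

Then $(f-\bar f)^2\le V$. The logarithmic gradient of the density of $\xi$ has mean zero and covariance $\pi^2I$. Differentiating under the integral and using the Cauchy–Schwarz inequality therefore gives $\|\nabla\bar f\|^2\le\pi^2V/h^2$. Applying (6.2) to $\bar f$, we obtain

$$\mathrm{Var}_\mu f\le(2+8\pi^2\Delta n^2\kappa^2)\int V\,d\mu .$$

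A proposed move changes $\|F\|_1$ by at most $n\kappa h=\sigma$, so it is accepted with probability at least $1/(2e)$. The Dirichlet form of the walk is thus at least $(4e)^{-1}\int V\,d\mu$. Its spectral gap $\gamma$ satisfies

$$\gamma\ge(900\,\Delta n^2\kappa^2)^{-1}.$$

The factor $1/2$ in Step 3 makes the spectrum nonnegative.

Since $|\det F'|\ge1$, the normalizing constant of $\mu$ is at most $(2\sigma)^n$. The point drawn in Step 2 therefore has density at most $(2n\kappa)^ne^{\lambda+1}$ relative to $\mu$. After $T$ steps, its total variation distance from $\mu$ is at most

$$e^{-\gamma T}(2n\kappa)^ne^{\lambda+1}\le e^{1-\lambda}\le\omega/2.$$

Together with (6.3), this proves the first assertion. For the second, apply the algorithm $S$ times with $\omega=p/S$, stopping if a zero is found. ∎

**COROLLARY 6.2.** *Consider the $C^\infty$ maps $F:R^n\to R^n$ with constant Jacobian determinant such that $\|F'(x)^{-1}\|\le1$ and $\|F'(x)\|\le n$ for all $x$. For large $n$, every deterministic method needs at least $\exp(cn^{1/8})$ evaluations in the worst case to halve the residual, where $c>0$ is absolute. This holds even with derivatives. A randomized method halves the residual with probability at least $0.99$ using $O(n^5\log^2n)$ function values.*

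*Proof.* In Theorem 5.1, take the largest $N$ with $C\ell^8\le n$. In Theorem 6.1, take $\Delta=1$, $\kappa=n$, $\varepsilon=1/2$ and $p=0.01$. ∎

## 7. Concluding remarks.

No deterministic combination of column corrections, secant updates, exact derivatives, line searches or trust regions has a global cost bounded by a polynomial in $n$ and $\kappa$ alone. A polynomial bound for such a method must involve further information, such as a Lipschitz constant for the Jacobian. When $\Delta$ is polynomially bounded, randomization removes this need. Since $\|x-x^*\|\le\beta\|F(x)\|$ for the solution $x^*$, Algorithm 6.1 can then supply a starting point for the local methods of [12], with a number of repetitions logarithmic in the required accuracy.

These results concern worst-case evaluation counts in exact arithmetic, and we report no numerical tests. Two questions remain open. We have not optimized the exponent $1/8$, and we do not know whether the deterministic lower bound can be raised to $\exp(cn)$. We also do not know whether a randomized method can have cost polynomial in $n$ and $\kappa$ with no restriction on the determinant.

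## REFERENCES

[1] P. Assouad, *Plongements lipschitziens dans $R^n$*, Bulletin de la Société Mathématique de France, 111 (1983), pp. 429–448.

[2] S. Bobkov and M. Ledoux, *Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution*, Probability Theory and Related Fields, 107 (1997), pp. 383–400.

[3] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan, *Differentially private release and learning of threshold functions*, Proceedings of FOCS, (2015).

[4] M. Dereziński, E. Epperly, and R. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, (2026).

[5] M. Dyer, A. Frieze, and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, Journal of the ACM, 38 (1991), pp. 1–17.

[6] G. Elekes, *A geometric inequality and the complexity of computing volume*, Discrete and Computational Geometry, 1 (1986), pp. 289–292.

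[7] M. Hirsch, C. Papadimitriou, and S. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, Journal of Complexity, 5 (1989), pp. 379–416.

[8] P. Indyk, A. Magen, A. Sidiropoulos, and A. Zouzias, *Online embeddings*, Proceedings of APPROX-RANDOM, (2010).

[9] W. Johnson and J. Lindenstrauss, *Extensions of Lipschitz mappings into a Hilbert space*, Contemporary Mathematics, 26 (1984), pp. 189–206.

[10] M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis, *Deterministic nonsmooth nonconvex optimization*, Proceedings of COLT, (2023).

[11] V. Klee, *Some topological properties of convex sets*, Transactions of the American Mathematical Society, 78 (1955), pp. 30–45.

[12] G. Li and T. Liu, *A column-secant update technique for solving systems of nonlinear equations*, Report CRPC-TR91182, Rice University, (1991).

[13] G. Miller, R. Peng, A. Vladu, and S. Xu, *Improved parallel algorithms for spanners and hopsets*, Proceedings of SPAA, (2015).

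[14] J. Nash, *$C^1$ isometric imbeddings*, Annals of Mathematics, 60 (1954), pp. 383–396.

[15] Yu. Nesterov, *Modified Gauss–Newton scheme with worst case guarantees for global performance*, Optimization Methods and Software, 22 (2007), pp. 469–483.

[16] I. Newman and Y. Rabinovich, *Online embedding of metrics*, Proceedings of SWAT, (2020).

[17] S. Vempala and A. Wibisono, *Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices*, Advances in Neural Information Processing Systems, 32 (2019).

[18] N. Yudin and A. Gasnikov, *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355, (2026).
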